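# Geometric PCA beyond the aperture problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric PCA registers a sample of images and then applies PCA to the stationary vector fields that generate the deformations. Its consistency theory assumes that images identify these fields. For Sobolev spaces of fields in dimension $d\ge2$, the required injectivity fails for every smooth template, because motion along level sets leaves an image unchanged. We show that this obstruction is almost surely absent. For a template with countably many critical points, a single scalar image determines a prevalent field of $H^r$ among all fields of $H^r$. For a Matérn field of smoothness $s>r$, this holds with probability one if $s\le r+1/2$ and with probability zero otherwise. We then prove that geometric PCA with diffeomorphic deformations is consistent, whether or not the template is known. With a vanishing Sobolev penalty, consistency holds for every $s>r$.

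*Keywords:* Geometric variability; Image registration; Stationary vector fields; Aperture problem; Identifiability; Gaussian measures.

*AMS classifications:* Primary 62H25; secondary 62H35, 35R30, 60G60.

## 1 Introduction

A common way to describe the variability of a set of images is to write each of them as a deformed template and to study the deformations. Bigot, Gouet and López [BGL13] formalized this procedure under the name of geometric PCA. Their implementation uses flows of stationary vector fields and an unknown template. Their consistency theorems, however, rest on identifiability hypotheses that they verify only for translations. This leaves open whether the modes computed with diffeomorphisms estimate the modes of the population.

There is a good reason to doubt it. An image is one function, whereas a vector field consists of $d$ functions, and a field tangent to the level sets of the template has no visible effect. This is the aperture problem [HS81]. It suggests that $d-1$ components of each estimated field, and hence much of the estimated covariance, are chosen by the regularization and not by the data.

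We prove that for stationary fields the data almost surely determine all $d$ components. The mechanism is as follows. Transport a smooth template for unit time by a random field $v$ that has $s$ derivatives. The derivative of the resulting image in the direction $v$ still has $s$ derivatives, while its derivative in any other direction has only $s-1/2$. The image therefore records the streamlines of $v$. A dynamical argument then recovers the speed along them, and the zeros of $v$ reveal the template.

### 1.1 Gaussian measures on a Hilbert space

We first fix some notation and tools. We write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\mathbb R^d)$ and $\|\cdot\|_\Omega$ for that of $L^2(\Omega)$. The relation $a\lesssim b$ means $a\le Cb$. Two vector fields are *parallel* if $u\wedge v=0$ everywhere.

Let $\gamma$ be a Gaussian measure on a separable Hilbert space, with Cameron–Martin norm $\|\cdot\|_\gamma$. We use two standard facts [Bog98].

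**(G1)** Let $E$ be a finite-dimensional subspace of the Cameron–Martin space. A measurable set that meets every translate of $E$ in a Lebesgue-null set is $\gamma$-null.

**(G2)** Suppose that finitely many vectors $e_k$ satisfy $\|\sum a_ke_k\|_\gamma\le|a|$ for all $a$. Then $\gamma$ is the law of $v+\sum\xi_ke_k$, where the $\xi_k$ are independent standard normal variables, independent of the random element $v$. Indeed, the covariance of the sum is dominated by that of $\gamma$.

### 1.2 Organization of the paper

Section 2 presents the deformations and the estimators, and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Geometric PCA with stationary vector fields

### 2.1 Deformations

Let $d\ge2$ and $\Omega=[0,1]^d$, with interior $\Omega^\circ$. Fix a real number $r>d/2+3$ and set

$$\mathcal V=\{v\in H^r(\mathbb R^d;\mathbb R^d):\operatorname{supp}v\subset\Omega\},\qquad \mathcal V_\mu=\{v\in\mathcal V:\|v\|_r\le\mu\}.$$

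These fields are $C^3$, and they vanish on $\partial\Omega$ together with their derivatives up to order three. Let $\varphi^v_t$ be the flow of $v$, and let $\chi_v=\varphi^v_{-1}$.

Throughout, the template is a function $f\in C_c^\infty(\mathbb R^d)$ with at most countably many critical points in $\Omega^\circ$. Any template that is Morse on $\Omega^\circ$ qualifies. The deformed image is

$$X_v=f\circ\chi_v .$$

The map $v\mapsto X_v$ is not injective on any ball $\mathcal V_\mu$ with $\mu>0$, since $X_v=f$ for $v=a\,(\partial_2f,-\partial_1f,0,\dots,0)$ and all $a\in C_c^\infty(\Omega^\circ)$. (If these fields all vanish, take $v=(a,0,\dots,0)$.) Thus the hypothesis of [BGL13, Theorem 3.1] never holds in this setting.

**Definition 2.1.** *A field $v\in\mathcal V$ is determined by its image if $u\in\mathcal V$ and $X_u=X_v$ imply $u=v$.*

### 2.2 Random vector fields

**Definition 2.2.** *Let $s>r$. A Gaussian measure $\gamma$ on $\mathcal V$, with arbitrary mean, is $s$-rough if for every closed ball $U\subset\Omega^\circ$ there is a constant $C_U$ such that $\|w\|_\gamma\le C_U\|w\|_{s+d/2}$ for all smooth fields $w$ supported in $U$.*

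This is only a lower bound on the covariance. An $s$-rough measure is $s'$-rough for every $s'\ge s$.

*Matérn fields:* Let $G$ be a random vector field with independent, centered, stationary Gaussian components of spectral density $(1+|\xi|^2)^{-s-d/2}$, where $s>r$. Let $b$ be a smooth function that is positive on $\Omega^\circ$ and zero elsewhere. We denote by $\gamma_s$ the law of $bG$ on $\mathcal V$. It is $s$-rough, because the Cameron–Martin space of $G$ is $H^{s+d/2}$.

### 2.3 Registration

For images $Y_1,\dots,Y_n$ and $\mathbf u=(u_1,\dots,u_n)$, the template and groupwise criteria of [BGL13] are

$$M^t(\mathbf u)=\frac1n\sum_i\|Y_i\circ\varphi_1^{u_i}-f\|_\Omega^2,\qquad M^g(\mathbf u)=\frac1n\sum_i\Big\|Y_i\circ\varphi_1^{u_i}-\frac1n\sum_jY_j\circ\varphi_1^{u_j}\Big\|_\Omega^2 .$$

The first is minimized over $\mathcal V_\mu^n$. The second, which does not use $f$, is minimized over $\{\mathbf u\in\mathcal V_\mu^n:\sum u_i=0\}$. We also allow the addition of a penalty

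$$\frac\alpha n\sum_i\|u_i\|_R^2,\tag{2.1}$$

where $\alpha>0$ and $R>r$ is an integer. Minimizers exist because $\mathcal V_\mu$ is compact in $C^1$. Let $(\hat V_1,\dots,\hat V_n)$ be any measurable minimizer, and let $\hat f=\frac1n\sum Y_i\circ\varphi_1^{\hat V_i}$.

Fix $0\le q<r$. Geometric PCA diagonalizes the empirical covariance operator $\hat K_n$ of the $\hat V_i$ in $H^q$. We denote its decreasing eigenvalues by $\hat\kappa_\lambda$ and its eigenvectors by $\hat\phi_\lambda$.

### 2.4 Earlier work on recovering deformations

Statistics on stationary fields were proposed in [ACPA06], and the corresponding registration algorithms were developed in [Ash07, HBO09]. Consistency results for deformable models, such as [AAT07, BC11], concern finite-dimensional families of deformations. For time-dependent fields the ambiguity along level sets is a true symmetry, and it is usually factored out [SJ15].

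The closest uniqueness results remove the ambiguity by collecting more data on each deformation. Borggaard, Glatt-Holtz and Krometis [BGK20] recover a planar stationary flow from two advected and diffused scalars with independent gradients, observed over a time interval. Botvinick-Greenhouse and Yang [BY26] identify a diffeomorphism or a vector field from its action on more than $2d+1$ generic densities. Here one scalar is observed at one time.

The scheme of proving collinearity first and equality afterwards comes from the study of centralizers of flows, see [LOS21], and our treatment of orbits approaching a zero is in the spirit of Kopell [Kop70]. In that theory the two dynamics are assumed to commute, whereas here we know only that they produce the same image. The product estimate in Lemma A.3 is an elementary form of Bony's frequency splitting [Bon81].

## 3 Identifiability and consistency in statistical deformable models

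We work in the model of [BGL13],

$$Y_i=f\circ\chi_{V_i}+\epsilon W_i,\qquad i=1,\dots,n.\tag{3.1}$$

The $V_i$ are independent copies of a field $V$ with unknown law $P$ on $\mathcal V$. The $W_i$ are independent copies of a centered Gaussian element $W$ of $L^2(\Omega)$ with $\mathbb E\|W\|_\Omega^2=1$, independent of the $V_i$. When the template is unknown we use the following condition.

**(Z)** For every open ball in $\Omega^\circ$, the field $V$ has a zero in that ball with positive probability.

### 3.1 Case of a single image

**Theorem 3.1.** *Let $\gamma$ be $s$-rough with $s\le r+1/2$.*

*(i) $\gamma$-almost every $v$ is determined by its image.*

*(ii) Fix $g\in H^r(\mathbb R^d)$. For $\gamma$-almost every $v$, if $u\in\mathcal V$ satisfies $g\circ\chi_u=f\circ\chi_v$ on $\Omega$, then $u$ is parallel to $v$, and $g=f$ at every zero of $v$ in $\Omega^\circ$.*

The competitor $u$ is an arbitrary element of $\mathcal V$, and the deformations need not be small. Since translates of $\gamma$ are again $s$-rough, the fields determined by their image form a prevalent subset of $\mathcal V$ in the sense of [HSY92]. The exponent $1/2$ is exact.

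**Theorem 3.2.** *For every $s>r$,*

$$\gamma_s\{v: v\text{ is determined by its image}\}=\begin{cases}1&\text{if }s\le r+1/2,\\0&\text{if }s>r+1/2.\end{cases}$$

In atlas estimation a centering convention is normally imposed to single out the template among its deformations. Here none is needed.

**Corollary 3.1.** *Let $P$ satisfy (Z) and be absolutely continuous with respect to a measure $\gamma$ as in Theorem 3.1. Fix $\epsilon\ge0$. Let $g\in H^r$, and let $\tilde V$ be any random element of $\mathcal V$ independent of $W$. If $g\circ\chi_{\tilde V}+\epsilon W$ has the law of $Y_1$, then $g=f$ on $\Omega$ and $\tilde V$ has law $P$.*

### 3.2 Case of template and groupwise registration

Let $K$ be the covariance operator of $V$ in $H^q$, with decreasing eigenvalues $\kappa_\lambda$ and eigenvectors $\phi_\lambda$.

**Theorem 3.3.** *Assume that $\mathbb EV=0$ and that $\|V\|_r\le\mu_0<\mu$ almost surely. For groupwise registration, assume also (Z). Let $n\to\infty$ and $\epsilon\to0$ in one of the following settings.*

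*(a) $P$ is absolutely continuous with respect to an $s$-rough measure with $s\le r+1/2$, and no penalty is used.*

*(b) $P$ has a bounded density with respect to $\gamma_s$ for some $s>r$, and the penalty (2.1) is used with $R>s$, $\alpha\to0$ and $\epsilon^2+n^{-1}=O(\alpha)$.*

*Then, for both template and groupwise registration,*

$$\frac1n\sum_i\|\hat V_i-V_i\|_q^2\to0,\qquad\|\hat f-f\|_\Omega\to0,\qquad\|\hat K_n-K\|_{HS}\to0$$

*in probability. In particular $\hat\kappa_\lambda\to\kappa_\lambda$ for every $\lambda$, and $\sin(\hat\phi_\lambda,\phi_\lambda)\to0$ whenever $\kappa_\lambda$ is simple and positive.*

**Remark 3.1.** In (a), no relation between $n$ and $\epsilon$ is required. In (b), only an upper bound on $s$ has to be known. An example of an admissible law is $\gamma_s$ conditioned on $\mathcal V_{\mu_0}$. It satisfies (Z) because the support of $\gamma_s$ contains all smooth fields compactly supported in $\Omega^\circ$, and a nondegenerate zero persists under perturbation.

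## 4 Conclusion and discussion

In the stationary model, point correspondences are almost surely a function of the image. Geometric PCA therefore estimates the full covariance of the deformations, including motion along level sets. Stationarity is essential. If $k$ is the time-one map of a smooth field tangent to the level sets of $f$, then $\varphi$ and $\varphi\circ k$ deform $f$ in the same way, and the class of flows of time-dependent fields is closed under this operation.

The results have limits. Theorem 3.3 gives no rate, requires $\epsilon\to0$ as in [BGL13], and performs PCA in a norm weaker than that of the constraint. Templates with flat regions are not covered. The streamlines are read from fine scales, so nothing is claimed for a fixed coarse pixel grid. Quantifying the resolution that is needed is a natural next problem.

## A Preliminary technical results

Below, $\rho$ is either $r$ or an integer larger than $r$. Implicit constants may depend on $M$ and on the fixed objects in a statement, but not on $N$, $h$, $\delta$ or $B$.

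We use the product estimate $\|aa'\|_\sigma\lesssim\|a\|_\infty\|a'\|_\sigma+\|a\|_\sigma\|a'\|_\infty$. We also use the entropy bound of [BS67]: for $\sigma>d/2$, the unit ball of $H^\sigma$ has a $\delta$-net for the uniform norm on $\Omega$ with at most $\exp(C\delta^{-d/\sigma})$ elements.

### A.1 Flows

**Lemma A.1.** *Let $M,B\ge1$.*

*(i) If $u\in\mathcal V_M$, $\|u\|_\rho\le B$ and $|t|\le1$, then $\|\varphi_t^u-\mathrm{id}\|_r\lesssim1$, $\|\varphi_t^u-\mathrm{id}\|_\rho\lesssim B$ and $\det D\varphi_t^u\gtrsim1$.*

*(ii) Let $\chi$ be a diffeomorphism with $\|\chi-\mathrm{id}\|_r\le M$, $\|\chi-\mathrm{id}\|_\rho\le B$ and $\det D\chi\ge1/M$. If $k\in\{0,1,2\}$, $\|a\|_{r-k}\le M$ and $\|a\|_{\rho-k}\le B$, then $\|a\circ\chi\|_{\rho-k}\lesssim B$.*

*Proof.* For $\rho=r$, see [BV17, Lemmas 2.2 and 3.5, Theorem 4.4]. The determinant bound is Liouville's formula. For an integer $\sigma\ge1$, the chain rule and the Gagliardo–Nirenberg inequalities give the classical estimate

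$$\|a\circ\chi\|_\sigma\lesssim\|a\|_\sigma+\|\nabla a\|_\infty\|\chi-\mathrm{id}\|_\sigma .$$

This proves (ii). For (i), apply it to $\varphi_t^u-\mathrm{id}=\int_0^tu\circ\varphi^u_\tau\,d\tau$ and use Gronwall's inequality, first for smooth $u$ and then by approximation. $\square$

Let $a$ be $f$ or a coordinate function. Differentiating $a\circ\varphi^v_{t-1}\circ\varphi^{v+w}_{-t}$ in $t$ gives

$$a\circ\chi_{v+w}-a\circ\chi_v=-\int_0^1\big(w\cdot\nabla(a\circ\varphi^v_{t-1})\big)\circ\varphi^{v+w}_{-t}\,dt.\tag{A.1}$$

Hence $u\mapsto\chi_u$ is Lipschitz on $\mathcal V_M$, both from $L^2$ to $L^2$ and from $L^\infty$ to $L^\infty$. Define the linear map $w\mapsto L^a_vw$ by replacing $\varphi^{v+w}_{-t}$ with $\varphi^v_{-t}$ on the right of (A.1). By Gronwall's inequality,

$$\|a\circ\chi_{v+w}-a\circ\chi_v-L^a_vw\|_\infty\le Ce^{C\|v\|_{C^2}}\|w\|_{C^1}\|w\|_\infty.\tag{A.2}$$

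### A.2 Recovering the speed from the streamlines

Fix a countable dense set $\mathcal D\subset\Omega^\circ$ of regular points of $f$. By a *test field* we mean an element of $C_c^\infty(\Omega^\circ;\mathbb R^d)$. Test fields belong to the Cameron–Martin space of any $s$-rough measure.

**Lemma A.2.** *Let $\gamma$ be $s$-rough for some $s>r$. Then $\gamma$-almost every $v$ has the following properties.*

*(a) All zeros of $v$ in $\Omega^\circ$ are nondegenerate.*

*(b) For $x\in\mathcal D$, one has $v(x)\cdot\nabla f(x)\ne0$, and the orbit $t\mapsto\varphi^v_t(x)$ is injective and avoids the critical points of $f$.*

*(c) For $x\in\mathcal D$, the function $F(t)=f(\varphi_t^v(x))$ takes distinct values at distinct critical points.*

*(d) Let $D=\{v\neq0\}$. If $\Psi\in C^1(D;\mathbb C)$ satisfies $v\cdot\nabla\Psi=2\pi ik\Psi$ for an integer $k\ne0$, then $\Psi$ vanishes on every orbit that is relatively compact in $D$.*

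*Proof.* We use parametric transversality in the following form. Let $\Phi(v,y)\in\mathbb R^{p'}$ be a $C^1$ map, where $y$ ranges over a manifold of dimension $p<p'$. Then, for almost every $v$, there is no zero $(v,y)$ of $\Phi$ at which $\partial_v\Phi$ maps the test fields onto $\mathbb R^{p'}$.

Indeed, near such a zero, $\partial_v\Phi$ is an isomorphism on some $p'$-dimensional space $E$ of test fields. In each translate of $E$, the exceptional $v$ form the projection of a $p$-dimensional $C^1$ manifold, which is a null set. The claim follows from (G1) and a countable covering.

(a) Apply this to $\Phi=(v(x),Dv(x)e)$ with $(x,e)\in\Omega^\circ\times S^{d-1}$.

(b) The first assertion follows from (G1). The derivative of $\varphi_t^v(x)$ in the direction $w$ is

$$\int_0^tD\varphi^v_{t-\tau}(\varphi^v_\tau x)\,w(\varphi^v_\tau x)\,d\tau .$$

If the arc passes only once through one of its interior points, fields $w$ concentrated near that point show that this derivative is surjective. Apply transversality to $\Phi(v,t)=\varphi^v_t(x)-z$, using $d>1$. The choice $z=x$ excludes a minimal period. All arcs are then injective, and we let $z$ range over the countably many critical points of $f$ in $\Omega^\circ$.

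(c) Take $\Phi=(F(t)-F(t'),F'(t),F'(t'))$ with $t\ne t'$, and consider a zero at which (b) holds. Then $t,t'\neq0$, and we may assume $|t|\ge|t'|$. Choose a point of the arc from $0$ to $t$ that is not on the arc from $0$ to $t'$. A suitable field concentrated near it gives a nonzero variation of the first coordinate. Bumps of fixed height and shrinking support at $\varphi_t^v(x)$ and at $\varphi^v_{t'}(x)$ give variations tending to nonzero multiples of $(0,1,0)$ and $(0,0,1)$. Thus $\partial_v\Phi$ is surjective, and transversality applies.

(d) Suppose that (d) fails. Then $|\Psi|$ is a positive constant on a compact orbit closure. Cover this closure by a finite union $Q$ of open rational balls with $\overline Q\subset\{\Psi\ne0\}$, and put $\Theta=\Psi/|\Psi|$. There are a test field $w$ and a polynomial $\Theta_0$, both taken from fixed countable families, such that on $Q$

$$|\Theta|=1,\quad v\cdot\nabla\Theta=2\pi ik\Theta,\quad \operatorname{Im}(\bar\Theta\,w\cdot\nabla\Theta)\ge1,\quad|\Theta-\Theta_0|<\tfrac12.\tag{A.3}$$

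For the third condition, take $w$ uniformly close to $v/(\pi k)$.

Fix $(k,Q,w,\Theta_0)$. Let $S$ be the set of $v$ that have an orbit contained in $Q$ and admit some $\Theta\in C^1(Q)$ satisfying (A.3). This set is analytic, hence measurable. Suppose that $v$ and $v+tw$ both lie in $S$, with functions $\Theta$ and $\Theta'$. The ratio $\Theta'/\Theta$ stays in the right half-plane. Along the orbit of $v$ in $Q$, its argument has derivative $-t\operatorname{Im}(\bar\Theta'\,w\cdot\nabla\Theta')$. This forces $t=0$. So $S$ is null by (G1), and there are countably many such sets. $\square$

**Proposition A.1.** *Let $v$ satisfy (a)–(d), and let $u\in\mathcal V$ be parallel to $v$. Then $u$ vanishes at every zero of $v$. If moreover $X_u=X_v$, then $u=v$.*

*Proof.* Let $z\in\Omega^\circ$ be a zero of $v$. Expanding $u\wedge v=0$ to first order gives $u(z)\wedge Dv(z)e=0$ for all $e$, so $u(z)=0$. The next order gives $Du(z)e\wedge Dv(z)e=0$ for all $e$, so $Du(z)$ is a multiple of $Dv(z)$. Hence $u=mv$, where the function $m$ is $C^1$ on $D$ and continuous on $\Omega^\circ$.

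Assume that $X_u=X_v$. We first show that $\chi_u=\chi_v$. Fix $x\in\mathcal D$ and write $y(t)=\varphi_t^v(x)$. The flow of $u$ preserves this orbit. Indeed, to leave it in finite time it would have to reach a zero of $v$, which is also a zero of $u$. Therefore $\chi_u(y(t+1))=y(\tau(t))$ for an increasing homeomorphism $\tau$ of $\mathbb R$, and $X_u=X_v$ gives $F\circ\tau=F$.

If $\tau$ has no fixed point, then $F$ takes all its values between $0$ and $\tau(0)$. It thus attains its maximum at two distinct points $t$ and $\tau(t)$, contradicting (c). If $\tau$ has a fixed point and $\tau(0)\ne0$, then under iteration of either $\tau$ or $\tau^{-1}$ all points near $0$ converge to the same fixed point. Then $F$ is constant near $0$, contradicting (b). So $\tau(0)=0$, that is, $\chi_u(\varphi_1^v(x))=x$. By density, $\chi_u=\chi_v=:\chi$.

The identities $D\chi\,u=u\circ\chi$ and $D\chi\,v=v\circ\chi$ now show that $m$ is $1$-periodic along every orbit in $D$. We claim that it is constant along each of them.

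If the orbit is relatively compact in $D$, apply (d) to the Fourier coefficients $\Psi_k=\int_0^1e^{-2\pi ikt}\,m\circ\varphi^v_t\,dt$.

Otherwise, some arcs of duration one converge uniformly to a zero $z$ of $v$. If $z\in\Omega^\circ$, the claim follows from periodicity and the continuity of $m$ at $z$. If $z\in\partial\Omega$, the identity $(v\cdot\nabla m)v=(Du-mDv)v$ gives

$$|v\cdot\nabla m|\le|Du|+|m||Dv|.$$

The right side tends to zero on these arcs, since $m$ is bounded on the orbit and $Du(z)=Dv(z)=0$. The left side is periodic, so it vanishes.

Finally, on the injective orbit of a point of $\mathcal D$, the equality $\chi_u=\chi_v$ forces the constant to be $1$. Thus $u=v$ on $\mathcal D$, and so everywhere. $\square$

### A.3 Recovering the streamlines

Let $\omega_N(a)$ be the $L^2$ norm of the part of $a$ with frequencies $|\xi|>N$. Then $\omega_N(a)\le N^{-\sigma}\|a\|_\sigma$, and $\omega_N(a)=o(N^{-\sigma})$ for each fixed $a\in H^\sigma$. Put

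$$\Delta_N(u)=\omega_N(u)+\omega_N(\chi_u-\mathrm{id})+\omega_N(u\circ\chi_u).$$

The next lemma is where stationarity enters. It allows us to replace the infinitely many competitors $u$ by a net.

**Lemma A.3.** *Let $\zeta\in C_c^\infty(\Omega^\circ)$ and $M,B\ge1$. Suppose that $g$ and $u,u'\in\mathcal V$ have $H^r$ norms at most $M$ and $H^\rho$ norms at most $B$. If $\|u-u'\|_\infty\le\delta$ and $\delta$ is small enough in terms of $M$, then $Z=g\circ\chi_u-g\circ\chi_{u'}$ satisfies*

$$\omega_{4N}\big(u\cdot\nabla(\zeta Z)\big)\lesssim\Delta_N(u)+\Delta_N(u')+\delta BN^{2-\rho}.$$

*Proof.* Write $\chi=\chi_u$ and $\chi'=\chi_{u'}$. Since $D\chi\,u=u\circ\chi$, and likewise for $u'$,

$$u\cdot\nabla Z=(u\circ\chi-u'\circ\chi')\cdot(\nabla g\circ\chi)+(u'\circ\chi')\cdot(\nabla g\circ\chi-\nabla g\circ\chi')-(u-u')\cdot\nabla(g\circ\chi').$$

By interpolation, $\|\chi-\chi'\|_{C^1}\lesssim\delta^{1/2}$. So the maps $\chi_t=t\chi+(1-t)\chi'$, $0\le t\le1$, are diffeomorphisms to which Lemma A.1 applies. For $a=g$ and $a=\nabla g$, use

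$$a\circ\chi-a\circ\chi'=\Big(\int_0^1Da\circ\chi_t\,dt\Big)(\chi-\chi').$$

This expresses $u\cdot\nabla(\zeta Z)$ as a finite sum of products $pp'$. In each, $p$ is a component of $u-u'$, $\chi-\chi'$ or $u\circ\chi-u'\circ\chi'$, and

$$\|p\|_\infty\lesssim\delta,\qquad\omega_N(p)\le\Delta_N(u)+\Delta_N(u'),\qquad\|p'\|_\infty\lesssim1,\qquad\|p'\|_{\rho-2}\lesssim B.$$

Let $S$ be a smooth frequency cutoff equal to $1$ for $|\xi|\le N$ and to $0$ for $|\xi|\ge2N$. The product $(Sp)(Sp')$ has no frequencies above $4N$. Hence

$$\omega_{4N}(pp')\le\|(p-Sp)p'\|_0+\|(Sp)(p'-Sp')\|_0\lesssim\omega_N(p)+\delta BN^{2-\rho}.\qquad\square$$

We next show that a derivative of the image across the streamlines is exponentially unlikely to be close to any prescribed function.

**Lemma A.4.** *Let $\gamma$ be $s$-rough, $M\ge1$ and $x_0\in\mathcal D$. Let $v^*$ satisfy Lemma A.2(b), and let $a^*\in\mathbb R^d$ satisfy $a^*\wedge v^*(x_0)\ne0$. There are neighborhoods $\mathcal N$ of $v^*$ and $\mathcal A$ of $a^*$, a function $\zeta\in C_c^\infty(\Omega^\circ)$, and constants $c>0$, $\Lambda>4$ with the following property.*

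*Let $Q_N$ be the projection on the frequencies $4N<|\xi|<\Lambda N$, and let $T_uZ=Q_N(u\cdot\nabla(\zeta Z))$. For every finite set $\mathcal F$ of pairs $(u,y)\in\mathcal V_M\times L^2$ with $u(x_0)\in\mathcal A$,*

$$\gamma\Big\{v\in\mathcal N:\min_{(u,y)\in\mathcal F}\|T_uX_v-y\|_0\le cN^{1/2-s}\Big\}\le|\mathcal F|e^{-cN^{d-1}}+o(1)$$

*as $N\to\infty$, where the term $o(1)$ does not depend on $\mathcal F$.*

*Proof.* Writing $u\cdot\nabla(\zeta Z)=\operatorname{div}(u\zeta Z)-\zeta Z\operatorname{div}u$ gives

$$\|T_uZ\|_0\lesssim N\|Z\|_\Omega.\tag{A.4}$$

*Step 1: local geometry.* Choose a linear form $\nu$ with $\nu(v^*(x_0))=0$ and $\nu(a^*)=1$. For $v$ near $v^*$ and $x$ near $x_0$, follow the local orbit of $x$ to the hyperplane through $x_0$ orthogonal to $v^*(x_0)$. Let $I(x)$ be the value of $\nu$ at the intersection. Then $I$ is a $C^1$ first integral of $v$, and $dI$ is close to $\nu$. Put $e=\nabla X_{v^*}(x_0)$, which is nonzero by (b).

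Choose a small $t_0>0$, then a small ball $U$ centered at $x_0$, and then bounded neighborhoods $\mathcal N'$ of $v^*$ and $\mathcal A$ of $a^*$. We can arrange the following, uniformly for $v\in\mathcal N'$ and for $u\in\mathcal V_M$ with $u(x_0)\in\mathcal A$.

1. Arcs of duration $t_0$ starting in $U$ stay in a region where $I$ is defined and $v\cdot v^*(x_0)\gtrsim1$.
2. On $U$, the functions $u\cdot\nabla I$, $a^*\cdot\nabla I$ and $e\cdot\nabla(f\circ\varphi^v_{t-1})$, $0\le t\le t_0$, are bounded below by a positive constant.
3. If $x\in U$, $t\in[0,1]$ and $\varphi^v_{-t}(x)\in U$, then $t\le t_0$.

The last property uses the injectivity of the orbit of $x_0$. Let $\mathcal N$ be a ball around $v^*$ whose double lies in $\mathcal N'$. Let $\zeta\in C_c^\infty(U)$ be nonnegative and equal to $1$ on $\frac12U$.

*Step 2: the effect of one bump.* Let $h=c_1/N$, where the small constant $c_1$ is chosen below. Fix a nonzero smooth function $\psi\ge0$ supported in the unit ball. Take $\asymp h^{-d}$ bumps $\psi_k=\psi((\cdot-x_k)/h)$ supported in disjoint balls of radius $h$ inside $\frac14U$. For $v\in\mathcal N'$, set

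$$Z_k=\zeta L_v^f(\psi_ke),\qquad H_k=u\cdot\nabla Z_k .$$

By properties 1 and 3, $Z_k$ is supported in a tube of radius $O(h)$ around an orbit arc. This tube has volume $O(h^{d-1})$, and $|I-I(x_k)|\lesssim h$ on the support of $Z_k$. Each contributing arc spends time $O(h)$ in the bump, so $|D^jZ_k|\lesssim h^{1-j}$ for $j\le2$.

By property 2, the integrand defining $Z_k$ has constant sign. Integrating first in space and then over a fixed short time interval gives $\int|Z_k|\gtrsim h^d$. By the Cauchy–Schwarz inequality and the pointwise bounds,

$$\|Z_k\|_0\gtrsim h^{(d+1)/2},\qquad\|\nabla H_k\|_0\lesssim h^{(d-3)/2}.$$

Integration by parts gives

$$\|Z_k\|_0^2\lesssim\int Z_k^2\,u\cdot\nabla I=-\int(I-I(x_k))\big(2Z_kH_k+Z_k^2\operatorname{div}u\big)\lesssim h\|Z_k\|_0\|H_k\|_0+h\|Z_k\|_0^2 .$$

Hence $\|H_k\|_0\gtrsim h^{(d-1)/2}$ for small $h$. All these constants are independent of $c_1$.

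Every line parallel to $a^*$ meets the support of $H_k$ in a set of length $O(h)$, since $a^*\cdot\nabla I\gtrsim1$ on $U$. A function of one variable supported on such a set has squared Fourier transform at most $Ch$ times its squared $L^2$ norm. Therefore the frequencies $|\xi|\le4N$ carry at most a fraction $CNh=Cc_1$ of $\|H_k\|_0^2$. Choose $c_1$ so that this fraction is at most $1/4$. Since $\|\nabla H_k\|_0\lesssim h^{-1}\|H_k\|_0$, the frequencies $|\xi|\ge\Lambda N$ also carry at most $1/4$ if $\Lambda$ is large. We obtain

$$\|Q_NH_k\|_0^2\gtrsim h^{d-1}.\tag{A.5}$$

*Step 3: random bumps.* Disjointness of the supports and interpolation give $\|\sum a_k\psi_k\|_\sigma\lesssim h^{d/2-\sigma}|a|$ for $\sigma\ge0$. By (G2), for a small constant $c_0>0$, the measure $\gamma$ is the law of $v+w$, where

$$w=c_0h^s\sum_k\xi_k\psi_ke$$

and $\xi$ is a standard Gaussian vector independent of $v$. We have $\|w\|_r=O_{\mathbb P}(h^{s-r})$ and $\max_k\xi_k^2=O_{\mathbb P}(\log N)$. Thus, outside an event of probability $o(1)$ that depends only on $\xi$, the condition $v+w\in\mathcal N$ implies $v\in\mathcal N'$. By (A.2) and (A.4), it then also implies

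$$\|T_u(X_{v+w}-X_v-L^f_vw)\|_0\lesssim N^{2-2s}\log^2N=o(N^{1/2-s}),\tag{A.6}$$

simultaneously for all $u\in\mathcal V_M$.

Condition on $v\in\mathcal N'$, fix $u$, and write $T_uL^f_vw=A\xi$. By (A.5), $\|A\|_{HS}^2\gtrsim h^{2s-1}$. By (A.4) and the $L^2$ boundedness of $L^f_v$, we have $\|A\|_{op}^2\lesssim h^{2s+d-2}$.

Let $\sigma_j$ be the singular values of $A$ and let $t=1/(4\|A\|_{op}^2)$. Then

$$\mathbb Ee^{-t\|A\xi\|_0^2}=\prod_j(1+2t\sigma_j^2)^{-1/2}\le e^{-\frac34t\|A\|_{HS}^2}.$$

By Anderson's and Markov's inequalities, for every $y'\in L^2$,

$$\mathbb P\big(\|A\xi-y'\|_0\le\tfrac12\|A\|_{HS}\big)\le\exp\Big(-\frac{\|A\|_{HS}^2}{8\|A\|_{op}^2}\Big)\le e^{-cN^{d-1}}.$$

Apply this with $y'=y-T_uX_v$, use (A.6), and sum over $\mathcal F$. $\square$

**Proposition A.2.** *Let $\gamma$ be $s$-rough and $\rho\ge s-1/2$. Fix $x_0\in\mathcal D$, $M\ge1$ and $\theta>0$, and put $B_N=MN^{\rho-s+1/2}$. Call a function or a field $N$-admissible if its $H^r$ norm is at most $M$ and its $H^\rho$ norm is at most $B_N$. Let $E_N(g,\eta)$ be the set of $v\in\mathcal V$ for which some $N$-admissible $u\in\mathcal V$ satisfies*

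$$|u(x_0)\wedge v(x_0)|\ge\theta,\qquad\Delta_N(u)+N\|g\circ\chi_u-X_v\|_\Omega\le\eta N^{1/2-s}.$$

*Then*

$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \sup_{g\ N\text{-admissible}}\gamma(E_N(g,\eta))=0.$$

*Proof.* The sets $E_N(g,\eta)$ are closed, by the compactness of $\mathcal V_M$ in $C^1$. Up to arbitrarily small probability, we may restrict $v$ to a compact set on which Lemma A.2(b) holds. The possible pairs $(v,u(x_0))$ then lie in a compact set, which is covered by finitely many neighborhoods $\mathcal N\times\mathcal A$ from Lemma A.4. It suffices to treat one of them.

Since $r>d/2+3\ge2d/(d-1)$, we can choose $\beta>0$ with $(2+\beta)d/r<d-1$. Put $\delta=N^{-2-\beta}$. Consider the $N$-admissible fields with $u(x_0)\in\mathcal A$ and $\Delta_N(u)\le\eta N^{1/2-s}$. This set contains a $\delta$-net for the uniform norm with $\exp(o(N^{d-1}))$ elements.

Let $v\in E_N(g,\eta)\cap\mathcal N$ have a witness $u'$ with $u'(x_0)\in\mathcal A$, and let $u$ be a net point within distance $\delta$ of $u'$. By (A.4) and Lemma A.3,

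$$\|T_uX_v-T_u(g\circ\chi_u)\|_0\lesssim(\eta+N^{-\beta})N^{1/2-s}.$$

For small $\eta$ and large $N$, Lemma A.4 applies to the pairs $(u,T_u(g\circ\chi_u))$. Its bound tends to zero uniformly in $g$. $\square$

## B Proofs of main results

### B.1 Proof of Theorem 3.1 and Corollary 3.1

We may assume $s=r+1/2$. Take $\rho=r$ in Proposition A.2, so that $B_N=M$. Fix $x_0\in\mathcal D$, $\theta>0$ and $M\ge\max(1,\|g\|_r)$.

Suppose that some $u\in\mathcal V_M$ satisfies $g\circ\chi_u=X_v$ on $\Omega$ and $|u(x_0)\wedge v(x_0)|\ge\theta$. By Lemma A.1, $\Delta_N(u)=o(N^{-r})$. So, for each $\eta>0$, we have $v\in E_N(g,\eta)$ for all large $N$. By Fatou's lemma and Proposition A.2, these $v$ form a null set.

Taking a countable union over $x_0$, $\theta$ and $M$, we find that for almost every $v$, all solutions $u$ are parallel to $v$. By Lemma A.2 and Proposition A.1, a zero $z\in\Omega^\circ$ of $v$ is a zero of $u$, whence $g(z)=f(z)$. If $g=f$, the same proposition gives $u=v$. This proves the theorem.

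For the corollary, the characteristic functional of $W$ does not vanish, so $g\circ\chi_{\tilde V}$ and $X_V$ have the same law in $L^2(\Omega)$. Disintegrating over this law, couple $V$ and $\tilde V$ so that the two images coincide. Theorem 3.1(ii) and (Z) show that $g=f$ on a dense subset of $\Omega$, hence on $\Omega$. Part (i) then gives $\tilde V=V$ almost surely. $\square$

### B.2 Proof of Theorem 3.2

The case $s\le r+1/2$ is Theorem 3.1. Let $s>r+1/2$. By Lemmas A.2 and C.1, almost every $v$ satisfies Lemma A.2(b) and $\chi_v-\mathrm{id}\in H^{r+1}$. Fix such a $v$, and write $\chi=\chi_v$ and $X=X_v$.

We construct a diffeomorphism $k\ne\mathrm{id}$ of class $H^{r+1}$, compactly supported in one or two small disjoint balls where $v\ne0$, such that

$$f\circ k\circ\chi=X\circ k.\tag{B.1}$$

This is enough. The field $u=(Dk\,v)\circ k^{-1}$ belongs to $\mathcal V$ and has $\chi_u=k\circ\chi\circ k^{-1}$, so $X_u=X$. If $u$ were equal to $v$, the fixed set of $k$ would be invariant under the flow of $v$. Every orbit leaves the support of $k$, so $k$ would be the identity.

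Take $x_1\in\mathcal D$ and $x_0=\chi(x_1)$. The points $x_1,x_0,\chi(x_0)$ are distinct, $\nabla f(x_1)\ne0$, and $\nabla X(x_0)\ne0$. If $\nabla f\wedge\nabla X$ vanishes near $x_1$, then $X$ is locally a function of $f$. In this case any smooth $k\ne\mathrm{id}$ supported near $x_1$ and preserving $f$ satisfies (B.1).

Otherwise, move $x_1$ slightly so that $\nabla f(x_1)$ and $\nabla X(x_1)$ are independent. Choose small disjoint balls $U_0\ni x_0$ and $U_1\ni x_1$ such that

$$\chi(U_0)\cap(U_0\cup U_1)=\emptyset,\qquad\chi(U_1)\cap U_1=\emptyset .$$

There are $H^{r+1}$ coordinates of the form $(X,\dots)$ on $U_0$ and $(f,X,\dots)$ on $U_1$.

In the first coordinates, choose a smooth diffeomorphism $k_0\ne\mathrm{id}$ that preserves $X$, is compactly supported in $U_0\cap\chi(U_1)$, and is close to the identity in $C^1$. In the second, let $k_1$ replace the coordinate $X$ by $f\circ k_0\circ\chi$ and leave the other coordinates unchanged. Then $k_1$ is an $H^{r+1}$ diffeomorphism compactly supported in $U_1$, and

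$$X\circ k_0=X,\qquad X\circ k_1=f\circ k_0\circ\chi,\qquad f\circ k_1=f.$$

For $k=k_0\circ k_1$, these three identities give (B.1) on $U_0$, on $U_1$, and on the complement of $U_0\cup U_1$, respectively. $\square$

### B.3 Proof of Theorem 3.3

*Step 1: the value of the criterion.* Let $M_0$ be the relevant unpenalized criterion, computed from the noiseless images $X_{V_i}$. Since Jacobians are bounded on $\mathcal V_\mu$, adding the noise changes the square root of the criterion by $O_{\mathbb P}(\epsilon)$, uniformly in $\mathbf u$. Moreover,

$$M_0(\mathbf u)\lesssim\frac1n\sum_i\|X_{V_i}-X_{u_i}\|_\Omega^2 .$$

We compare the minimizer with $u_i=V_i'-\bar V'$, where $\bar V'=\frac1n\sum V_i'$ and the $V_i'$ are defined as follows.

In case (a), put $V_i'=V_i$ and $\varrho^2=\epsilon^2+n^{-1}$. Then $\mathbb E\|\bar V'\|_r^2\le\mu^2/n$.

In case (b), choose $J=2^j\asymp\alpha^{-1/(2R+1)}$ and put $\varrho=J^{-s-1/2}$, so that $\epsilon^2+n^{-1}\lesssim\varrho^2$. Realize each $V_i$ jointly with its truncation $V_i^{(j)}$ from Appendix C, by weighting the joint Gaussian law with the density $dP/d\gamma_s$. Since this density is bounded, the moment bounds of Lemma C.1 remain valid. Let $V_i'=V_i^{(j)}$ if $\|V_i^{(j)}-V_i\|_r\le(\mu-\mu_0)/2$, and $V_i'=0$ otherwise. The latter event has probability $O(J^{-p})$ for every $p$. Lemma C.1 and $\mathbb EV=0$ give

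$$\mathbb E\|X_{V_i'}-X_{V_i}\|_\Omega^2\lesssim\varrho^2,\qquad\mathbb E\|V_i'\|_R^2\lesssim J^{2R-2s},\qquad\|\mathbb EV_i'\|_0\lesssim J^{-s-d/2},\qquad\|\mathbb EV_i'\|_r\to0.$$

In both cases $\|\bar V'\|_0=O_{\mathbb P}(\varrho)$, and the competitor is feasible with probability tending to one. In case (b), its penalty is $O_{\mathbb P}(\alpha J^{2R-2s})=O_{\mathbb P}(\varrho^2)$. The $L^2$ Lipschitz bound following (A.1) and minimality yield $M_0(\hat V_1,\dots,\hat V_n)=O_{\mathbb P}(\varrho^2)$, with the same bound for the penalty of the minimizer.

Put $\hat g=f$ for template registration, and $\hat g=\frac1n\sum X_{V_i'}\circ\varphi_1^{\hat V_i}$ for groupwise registration. Then

$$\|\hat g\|_r\lesssim1,\qquad\|\hat f-\hat g\|_\Omega=o_{\mathbb P}(1),\qquad\frac1n\sum_i\|\hat g\circ\chi_{\hat V_i}-X_{V_i}\|_\Omega^2=O_{\mathbb P}(\varrho^2).\tag{B.2}$$

In case (b), the bound on the penalty and Lemma A.1 also give

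$$\|\hat g\|_R^2+\frac1n\sum_i\|\hat V_i\|_R^2=O_{\mathbb P}(J^{2R-2s}).\tag{B.3}$$

*Step 2: directions in case (b).* We claim that, for all $x_0\in\mathcal D$ and $\theta>0$,

$$\frac1n\#\{i:|\hat V_i(x_0)\wedge V_i(x_0)|\ge\theta\}\to0\quad\text{in probability}.\tag{B.4}$$

Use Proposition A.2 with $\rho=R$, a large fixed $M$, and $N=J^{1-\beta}$. Here $\beta>0$ is so small that $J^{R-s}=o(B_N)$. Note that $\varrho=o(N^{-s-1/2})$, and that $\Delta_N(u)\lesssim N^{-R}(1+\|u\|_R)$ on $\mathcal V_\mu$.

Fix $\eta>0$. Let $\mathcal G$ be a deterministic net of the $N$-admissible templates in $L^2(\Omega)$, consisting of such templates, with radius $c\eta N^{-s-1/2}$ for a small constant $c$. By the entropy bound,

$$\log|\mathcal G|\le C_\eta N^{d(R+1)/R}\le C_\eta N^{d+2}=o(n),$$

because $n\gtrsim J^{2R+1}$ and $2R+1>d+7$.

By (B.2) and (B.3), with probability tending to one $\hat g$ is $N$-admissible. Let $g\in\mathcal G$ be a nearest net point. By the same bounds and Markov's inequality, all indices counted in (B.4), apart from $o_{\mathbb P}(n)$ of them, satisfy $V_i\in E_N(g,\eta)$ with witness $\hat V_i$. Hoeffding's inequality and a union bound give

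$$\max_{g\in\mathcal G}\frac1n\#\{i:V_i\in E_N(g,\eta)\}\le\max_{g\in\mathcal G}P(E_N(g,\eta))+o_{\mathbb P}(1).$$

Proposition A.2 and the boundedness of the density now prove (B.4), on letting $\eta\to0$.

*Step 3: passage to the limit.* It suffices to prove the first convergence when $d/2+3<q<r$. We give $\mathcal V_\mu$ the topology of $H^q$, in which it is compact.

From any sequence of parameters, extract a subsequence along which the following hold almost surely. The empirical law of the $V_i$ converges to $P$. The last quantity in (B.2) tends to zero. In case (b), the fraction in (B.4) tends to zero for all $x_0\in\mathcal D$ and all rational $\theta>0$. Fix such an outcome.

Every further subsequence has a subsequence along which $\hat g$ converges uniformly on $\Omega$ to some $g\in H^r$, and the empirical law of the pairs $(V_i,\hat V_i)$ converges to some measure $\Pi$. The first marginal of $\Pi$ is $P$, and

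$$g\circ\chi_u=f\circ\chi_v\ \text{ on }\Omega\qquad\text{for }\Pi\text{-almost every }(v,u).$$

Moreover, $u$ is parallel to $v$ for $\Pi$-almost every pair. In case (a), this is Theorem 3.1(ii) applied to the function $g$, which is now fixed. In case (b), it follows from (B.4) and the portmanteau theorem.

For template registration, $g=f$ by definition. For groupwise registration, Proposition A.1 shows that $g=f$ at the interior zeros of $P$-almost every $v$, so $g=f$ on $\Omega$ by (Z). Proposition A.1 then gives $u=v$ for $\Pi$-almost every pair. Hence $\frac1n\sum\|\hat V_i-V_i\|_q^2\to0$ and $\|\hat g-f\|_\Omega\to0$. The subsequence criterion and (B.2) yield the first two convergences in probability.

Finally, let $\tilde K_n$ be the empirical covariance of the $V_i$. By [BGL13, Lemma A.4],

$$\|\hat K_n-\tilde K_n\|_{HS}^2\le36\mu^2\,\frac1n\sum_i\|\hat V_i-V_i\|_q^2 .$$

By the law of large numbers, $\tilde K_n\to K$ in Hilbert–Schmidt norm. The spectral statements follow from Weyl's inequality and the Davis–Kahan theorem [DK70]. $\square$

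## C Technical results for Matérn fields

Multiply the spectral density of $G$ by the terms of a smooth, even, nonnegative dyadic partition of unity. This realizes $G$ as a sum $\sum_{j\ge0}G_j$ of independent stationary fields, where $G_j$ has frequencies of order $2^j$ for $j\ge1$. Put $V=bG$ and $V^{(j)}=b(G_0+\dots+G_j)$.

**Lemma C.1.** *Let $p\ge1$, $R>s$ and $a\in L^2(\mathbb R^d;\mathbb R^d)$. Then*

$$\mathbb E\|V-V^{(j)}\|_r^p\lesssim2^{-jp(s-r)},\qquad\mathbb E\|V^{(j)}\|_R^2\lesssim2^{2j(R-s)},\qquad\mathbb E\langle V-V^{(j)},a\rangle_{L^2}^2\lesssim2^{-j(2s+d)}\|a\|_0^2,$$

*and*

$$\mathbb E\|\chi_V-\chi_{V^{(j)}}\|_0^2\lesssim2^{-j(2s+1)}.\tag{C.1}$$

*Moreover, almost surely $\chi_V-\mathrm{id}\in H^\sigma$ for all $\sigma<s+1/2$.*

*Proof.* The derivatives of order $k$ of $G_j$ have variance $O(2^{2j(k-s)})$. Gaussian moment bounds, interpolation and the embedding $W^{k+1,p}(\Omega)\subset C^k(\Omega)$ for large $p$ give

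$$\mathbb E\|bG_j\|_\sigma^p\lesssim2^{jp(\sigma-s)},\qquad\mathbb E\|G_j\|_{C^k(\Omega)}^p\lesssim2^{jp(k+1-s)}.$$

The first two assertions follow. The third holds because the spectral density of $\sum_{i>j}G_i$ is $O(2^{-j(2s+d)})$. Also, $\Gamma=\sum_j\|G_j\|_{C^2(\Omega)}$ is almost surely finite, so it has all exponential moments by Fernique's theorem.

For (C.1), let $j\ge1$ and $S=G_0+\dots+G_{j-1}$. Apply (A.2) to the coordinate functions, with $v=bS$ and $w=bG_j$. The remainder has root mean square $O(2^{j(3-2s)})$, which is $O(2^{-j(s+1/2)})$ since $s>4$.

To bound the linear term at $x\in\Omega^\circ$, write $y(t)=\varphi^v_{-t}(x)$. The covariance of $G_j$ at lag $z$ is $O(2^{-2js}(1+2^j|z|)^{-2})$. So the conditional variance of the linear term, given $S$, is at most

$$Ce^{C\Gamma}2^{-2js}\int_0^1\!\!\int_0^1\frac{b(y(t))\,b(y(t'))}{(1+2^j|y(t)-y(t')|)^2}\,dt\,dt'.$$

Along the arc, $\frac d{dt}b=-b\,S\cdot\nabla b$ and $\frac d{dt}v=-Dv\,v$. Thus $b$ and $|v|$ vary by a factor at most $e^{C\Gamma}$. In addition, $[0,1]$ splits into $O(1+\Gamma)$ intervals on each of which the direction of $v$ turns by at most $\pi/4$. On each interval, some coordinate of $y(t)$ in an orthonormal frame is monotone with speed at least $ce^{-C\Gamma}|v(x)|$. The double integral is therefore at most

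$$Ce^{C\Gamma}2^{-j}\,\frac{b(x)^2}{|v(x)|}\le\frac{C'e^{C\Gamma}2^{-j}}{|S(x)|}.$$

Since $d\ge2$, the expectation $\mathbb E|S(x)|^{-3/2}$ is bounded uniformly in $x$ and $j$. Hölder's inequality and integration in $x$ give

$$\mathbb E\|\chi_{V^{(j)}}-\chi_{V^{(j-1)}}\|_0^2\lesssim2^{-j(2s+1)}.$$

Summing the square roots of these bounds proves (C.1).

By the Borel–Cantelli lemma, these increments are almost surely $O(j2^{-j(s+1/2)})$ in $L^2$. Also, almost surely, $\sup_j\|V^{(j)}\|_r<\infty$ and $\|V^{(j)}\|_k=O(2^{jk})$ for every integer $k>r$. By Lemma A.1 the increments are $O(2^{jk})$ in $H^k$. By interpolation, their $H^\sigma$ norms are

$$O\big((j2^{-j(s+1/2)})^{1-\sigma/k}\,2^{j\sigma}\big).$$

For $0\le\sigma<s+1/2$ this is summable when $k$ is large, which proves the last assertion. $\square$

## References

- [AAT07] S. Allassonnière, Y. Amit, and A. Trouvé. Towards a coherent statistical framework for dense deformable template estimation. *J. R. Stat. Soc. B*, 69:3–29, 2007.
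- [ACPA06] V. Arsigny, O. Commowick, X. Pennec, and N. Ayache. A log-Euclidean framework for statistics on diffeomorphisms. In *MICCAI 2006*, LNCS 4190, pages 924–931, 2006.
- [Ash07] J. Ashburner. A fast diffeomorphic image registration algorithm. *NeuroImage*, 38:95–113, 2007.
- [BC11] J. Bigot and B. Charlier. On the consistency of Fréchet means in deformable models for curve and image analysis. *Electron. J. Stat.*, 5:1054–1089, 2011.
- [BGK20] J. Borggaard, N. Glatt-Holtz, and J. Krometis. On Bayesian consistency for flows observed through a passive scalar. *Ann. Appl. Probab.*, 30, 2020. arXiv:1809.06228.
- [BGL13] J. Bigot, R. Gouet, and A. López. Geometric PCA of images. *SIAM J. Imaging Sci.*, 6:1851–1879, 2013. Numbering refers to the version of February 2, 2012.
- [Bog98] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
- [Bon81] J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 14:209–246, 1981.
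- [BS67] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, 2:295–317, 1967.
- [BV17] M. Bruveris and F.-X. Vialard. On completeness of groups of diffeomorphisms. *J. Eur. Math. Soc.*, 19:1507–1544, 2017.
- [BY26] J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
- [DK70] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.
- [HBO09] M. Hernandez, M. Bossa, and S. Olmos. Registration of anatomical images using paths of diffeomorphisms parameterized with stationary vector field flows. *Int. J. Comput. Vis.*, 85:291–306, 2009.
- [HS81] B. K. P. Horn and B. G. Schunck. Determining optical flow. *Artificial Intelligence*, 17:185–203, 1981.
- [HSY92] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27:217–238, 1992.
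- [Kop70] N. Kopell. Commuting diffeomorphisms. In *Global Analysis*, Proc. Sympos. Pure Math. 14, pages 165–184, 1970.
- [LOS21] M. Leguil, D. Obata, and B. Santiago. On the centralizer of vector fields: criteria of triviality and genericity results. *Math. Z.*, 297, 2021. arXiv:1810.05085.
- [SJ15] S. Sommer and H. O. Jacobs. Symmetry in image registration and deformation modeling. arXiv:1412.7513.
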